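\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Adm}{\operatorname{Adm}}
\newcommand{\PVOP}{\mathrm{PVOP}}
\journalname{}

\begin{document}

\title{Solvability of a Polynomial Vector Optimization Problem without Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove a Frank-Wolfe type theorem for non-convex polynomial vector optimization on a closed set. It contains the theorem of Liu, Hu and Fang for regular problems, and it applies even when no sublevel set is bounded. The objectives may be cubic, weakly convex or quasiconvex polynomials bounded from below on a polyhedron containing the constraint set, or sums and nonnegative products of these. We show that the only possible obstruction to solvability is an asymptote of the constraint set on which all objectives are constant. As a consequence, we characterize the closed sets on which all such problems are solvable. For polyhedral constraint sets, we determine all patterns of degrees and convexity for which a Pareto efficient solution exists exactly when the image has a nonempty bounded section.
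\end{abstract}

\section{Introduction}

Let $\R^n$ carry its usual inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let inequalities between vectors be read componentwise. Given a nonempty closed set $K\subseteq\R^n$ and a polynomial map $f=(f_1,\dots,f_s):\R^n\to\R^s$, we study the problem
$$\PVOP(K,f):\qquad \R^s_+-\mathrm{Min}_{x\in K}\,f(x).$$

A point $x^*\in K$ is \emph{Pareto efficient} if no $x\in K$ satisfies $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. It is \emph{weakly Pareto efficient} if no $x\in K$ satisfies $f_i(x)<f_i(x^*)$ for all $i$. These points form the sets $SOL^s(K,f)$ and $SOL^w(K,f)$. By a \emph{sublevel set} we mean a nonempty set
$$S=\{x\in K: f(x)\le\omega\},\qquad \omega\in(\R\cup\{+\infty\})^s.$$
Examples are $K$ itself and $K_{\bar x}=\{x\in K:f(x)\le f(\bar x)\}$ for $\bar x\in K$. If $f$ is bounded from below on some sublevel set, one says that $f(K)$ has a \emph{bounded section}. This is necessary for $SOL^s(K,f)\neq\emptyset$, because $f$ is constant on $K_{\bar x}$ when $\bar x$ is Pareto efficient.

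For $s=1$, a polynomial bounded from below on a polyhedron attains its infimum there if it is quadratic (Frank and Wolfe \cite{FW}) or cubic (Andronov et al. \cite{ABS}, see also Klatte \cite{Kl}). Belousov and Klatte \cite{BK} treated convex polynomial programs. For a quadratic objective, Luo and Zhang \cite{LZ} allowed one additional convex quadratic constraint, and Lee et al. \cite{LLP} recently allowed one convex polynomial constraint of any degree. Mart\'inez-Legaz et al. \cite{MNS} showed that attainment for quasiconvex quadratic functions characterizes the closed convex sets without asymptotes. In the vector case, a bounded section is sufficient for solvability when the data are convex polynomials \cite{LSJ}, and also under Palais-Smale type conditions \cite{KPT,DJWZ}. Extending Hieu's scalar theorem \cite{Hieu}, Liu, Hu and Fang \cite{LHF} proved that $SOL^s(K,f)\ne\emptyset$ on any closed set $K$ if $f$ is bounded from below and the problem is regular, which is a condition on the leading terms of $f$. Liu \cite{Liu} weakened this to relative regularity and also considered certain non-regular problems. Jiao et al. \cite{JLP} characterized solvability for convenient maps that are nondegenerate at infinity on a semi-algebraic set. The existence theorems based on regularity, relative regularity or nondegeneracy all concern problems with a compact sublevel set.

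Our aim is a theorem on arbitrary closed sets which does not need this compactness. We attach an affine subspace to a feasible sequence, and we prove for a large class of polynomials that boundedness along the sequence forces the polynomial to be \emph{constant} on that subspace. For such objectives, regularity can be replaced by the requirement that $f$ is not constant on an asymptote of $K$ (Theorem \ref{main}). The resulting theorem strictly contains that of \cite{LHF}. It also gives a closed upper image and a Pareto efficient solution below every point of the sublevel set. For polyhedral $K$, we then list exactly the degree and convexity patterns for which a bounded section is sufficient (Theorem \ref{class}).

Section 2 collects the tools. Section 3 introduces limit flats and admissible polynomials. Section 4 contains the existence theorems, together with examples showing their sharpness, and Section 5 concludes.

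\section{Preliminaries}

We write $K_\infty$ for the asymptotic cone of $K$, that is, the set of limits of $x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. For a polynomial $p$, we let $p^\infty$ be its homogeneous part of highest degree and put $\partial_vp=\langle\nabla p,v\rangle$. With $f^\infty=(f_1^\infty,\dots,f_s^\infty)$, the problem is called weakly (resp. strongly) regular in \cite{LHF} if $SOL^s(K_\infty,f^\infty)$ (resp. $SOL^w(K_\infty,f^\infty)$) is bounded. Polyhedra are closed, convex and nonempty, and a \emph{flat} is a nonempty affine subspace. The letter $C$ denotes positive constants which may change from line to line.

\begin{definition}(See \cite{Klee})
A flat $A$ is an \emph{asymptote} of $K$ if $\dist(A,K)=0$ and $A\cap K=\emptyset$.
\end{definition}

\begin{definition}
$\PVOP(K,f)$ is \emph{fully solvable} on a sublevel set $S$ if $f(S)+\R^s_+$ is closed and, for each $x\in S$, there is $x^*\in SOL^s(K,f)$ with $f(x^*)\le f(x)$.
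\end{definition}

The next lemma is the usual scalarization argument.

\begin{lemma}\label{scal}
Let $f$ be bounded from below on a sublevel set $S$, and let $Y$ be the closure of $f(S)$. If for each $u\in Y$ there is $x\in K$ with $f(x)\le u$, then $\PVOP(K,f)$ is fully solvable on $S$.
\end{lemma}
{\it Proof}
Such a point $x$ lies in $S$, so $f(S)+\R^s_+=Y+\R^s_+$. This set is closed because $Y$ is closed and bounded from below. Given $x\in S$, let $u$ minimize $\sum_iu_i$ on the compact set $\{u\in Y:u\le f(x)\}$, and take $x^*\in K$ with $f(x^*)\le u$. By minimality, every $x'\in K$ with $f(x')\le u$ satisfies $f(x')=u$. Hence $x^*\in SOL^s(K,f)$.
\qed

We use two results from the literature.

\begin{lemma}\label{hoff}\cite{Hof}
Let an affine function $a$ have minimum $a_0$ on a polyhedron $P$, and let $F=\{z\in P:a(z)=a_0\}$. Then $\dist(z,F)\le C(a(z)-a_0)$ for all $z\in P$.
\end{lemma}

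\begin{lemma}\label{bk}\cite{BK}
If a convex polynomial is bounded from below on a nonempty set $\{x:g_1(x)\le0,\dots,g_m(x)\le0\}$, where the $g_j$ are convex polynomials, then it attains its infimum there.
\end{lemma}

Applying Lemma \ref{bk} to $\dist^2(\cdot,A)$ shows that such sets, and in particular polyhedra, have no asymptotes. The following facts are close to \cite[Lemma 1]{BK} and \cite[Lemmas 2.3 and 2.6]{LLP}. We prove them in the form needed here.

\begin{lemma}\label{conv}
Let $G$ be a convex polynomial, $r_k=\|x_k\|\to+\infty$ and $x_k/r_k\to v$. Put $\theta=\liminf_k G(x_k)/r_k^2\in[0,+\infty]$.
\begin{itemize}
\item[(i)] If $\theta<+\infty$, then $\partial_vG$ is affine and $\partial_v^2G$ is a constant in $[0,2\theta]$.
\item[(ii)] If $\partial^2_vG\equiv0$, then $\partial_vG$ is constant.
\item[(iii)] If $G(x_k)$ is bounded from above, then $\partial_vG$ is a nonpositive constant.
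\end{itemize}
\end{lemma}
{\it Proof}
We have $\theta\ge0$ because $G$ has an affine minorant.

\emph{(i)} We may assume $G(x_k)/r_k^2\to\theta$. Fix $x$. On $[0,1]$, the polynomial $\tau\mapsto G(x+\tau(x_k-x))$ lies between $G(x)-\|\nabla G(x)\|\|x_k-x\|$ and $\max\{G(x),G(x_k)\}$. Its coefficients are therefore $O(r_k^2)$. The coefficient of $\tau^3$, divided by $r_k^3$, tends to $\partial_v^3G(x)/6$. Thus $\partial_v^3G\equiv0$, and
$$G(z+yv)=a(z)y^2+b(z)y+c(z),\qquad z\in v^\perp,\ y\in\R,$$
with polynomials $a\ge0$, $b$ and $c$. Letting $y\to+\infty$ in $2G(z+yv)\le G(2yv)+G(2z)$ gives $a(z)\le2a(0)$, so $a$ is constant. Then $yb+c$ is convex for every real $y$, so $b$ is affine and $c$ is convex. Write $x_k=z_k+y_kv$. Since $z_k/r_k\to0$, $y_k/r_k\to1$ and $c$ has an affine minorant, we get $\theta\ge a$.

\emph{(ii)} The Hessian is positive semidefinite, so $\langle\nabla^2G(x)v,v\rangle=0$ implies $\nabla^2G(x)v=0$.

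\emph{(iii)} Here $\theta=0$, so $\partial_vG$ is constant by (i) and (ii). Dividing $G(x_k)\ge G(0)+\langle\nabla G(0),x_k\rangle$ by $r_k$ gives its sign.
\qed

\section{Limit Flats and Admissible Polynomials}

This section shows how a limit point can be replaced by a flat when a sequence is unbounded.

\subsection{Limit flats}

\begin{definition}
A flat $A$ is the \emph{limit flat} of $\{x_k\}$ if every affine function $\ell$ has the following property: if $\ell$ is constant on $A$, then $\ell(x_k)$ tends to that constant, and otherwise $|\ell(x_k)|\to+\infty$.
\end{definition}

In this case $\dist(x_k,A)\to0$, and $A$ is also the limit flat of every subsequence. The idea of testing a divergent sequence against all linear functions also underlies the astral space of \cite{DST}.

\begin{proposition}\label{flat}
Every sequence in $\R^n$ has a subsequence with a limit flat. If $A$ is the limit flat of $\{x_k\}$, then:
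\begin{itemize}
\item[(i)] $T(A)$ is the limit flat of $\{Tx_k\}$ for every affine map $T$.
\item[(ii)] $A$ meets every polyhedron that contains $\{x_k\}$.
\item[(iii)] If $A$ is a point, then $x_k$ converges to it. Otherwise $\|x_k\|\to+\infty$, and each cluster point of $x_k/\|x_k\|$ is parallel to $A$.
\end{itemize}
\end{proposition}
{\it Proof}
Choose a subsequence for which the space $W$ of linear functions converging along it has the largest possible dimension. The limit depends linearly on $\ell\in W$, so
$$A=\{x:\ell(x)=\lim_k\ell(x_k)\ \text{for all }\ell\in W\}$$
is a flat. A linear function is constant on $A$ exactly when it belongs to $W$. If $\ell\notin W$, then $\{\ell(x_k)\}$ has no convergent subsequence, by maximality. Thus $A$ is the limit flat.

Assertion (i) follows by applying the definition to $\ell\circ T$. Assertion (ii) holds because polyhedra have no asymptotes. Assertion (iii) follows from the definition and $\dist(x_k,A)\to0$.
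\qed

\subsection{Admissible polynomials}

\begin{definition}\label{adm}
A polynomial $p$ is \emph{basic} on a polyhedron $P$ if it is bounded from below on $P$ and satisfies at least one of the following conditions:
\begin{itemize}
\item[(a)] $\deg p\le3$;
\item[(b)] $p$ is weakly convex, i.e., $p+\rho\|\cdot\|^2$ is convex on $\R^n$ for some $\rho\ge0$;
\item[(c)] $p$ is quasiconvex on $P$;
\item[(d)] $\partial_v^2p=0$ on $P$ for every $v\in P_\infty$ with $p^\infty(v)=0$.
\end{itemize}
Let $\Adm(P)$ be the smallest family that contains the basic polynomials and is closed under sums and under products of members which are nonnegative on $P$. We call $p$ \emph{admissible} on a set $S$ if $S$ is covered by finitely many polyhedra $P$ with $p\in\Adm(P)$.
\end{definition}

\begin{remark}\label{admrem}
A polynomial admissible on $S$ is bounded from below on $S$. Condition (d) is automatic on a cube, so every polynomial is admissible on every bounded set.

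If $\deg p\ge1$ and $p^\infty>0$ on $K_\infty\setminus\{0\}$, then $p$ is admissible on $K$. Indeed, the unit vectors of $K_\infty$ are covered by the interiors of finitely many polyhedral cones on which $p^\infty$ is positive away from $0$. On these cones $p$ is coercive and satisfies (d), and the rest of $K$ is bounded.
\end{remark}

Let $P$ be a polyhedron and $v\in P_\infty$ a unit vector. Separating the inequalities of $P$ that are invariant along $v$ from the others, we obtain
\begin{equation}\label{split}
P=\{z+yv:\ z\in P',\ y\ge m_j(z)\ \text{for all } j\in J\}.
\end{equation}
Here $P'\subseteq v^\perp$ is a polyhedron, $J$ is finite and possibly empty, and the $m_j$ are affine. Hence, for all large $\Lambda>0$, $P$ contains
$$U_\Lambda=\{z+yv:\ z\in P',\ y\ge\Lambda(1+\|z\|)\}.$$

\begin{proposition}\label{mono}
Let $p$ be basic on $P$. Suppose that $x_k\in P$, $\|x_k\|\to+\infty$, $x_k/\|x_k\|\to v$, and $p(x_k)$ is bounded from above. Then $\partial_vp\ge0$ on $U_\Lambda$ for all large $\Lambda$.
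\end{proposition}
{\it Proof}
We may assume that $p$ is not constant. Note that $v\in P_\infty$ and that $p(x_k)$ is bounded.

In cases (b), (c) and (d), we claim that $t\mapsto p(x+tv)$ is concave on $[0,+\infty)$ for each $x\in P$. Being bounded from below, it is then nondecreasing, so $\partial_vp\ge0$ on $P$. In case (b), Lemma \ref{conv}(i) applies to $G=p+\rho\|\cdot\|^2$ with $\theta=\rho$ and gives $\partial_v^2p\le0$. In case (c), a closed convex sublevel set of $p$ in $P$ contains $x$ and all $x_k$, and hence the ray $x+\R_+v$. The polynomial $p$ is bounded on this ray and so is constant on it. In case (d), the claim follows from $p^\infty(v)=0$.

Now consider case (a). The cubic part of $p$ vanishes at $v$, because $p(x_k)/\|x_k\|^3\to0$. Thus
$$p(z+yv)=a(z)y^2+b(z)y+c(z),$$
where $a$, $b$, $c$ have degrees at most $1$, $2$, $3$, respectively. Since $p$ is bounded from below on $P$, we have $a\ge0$ on $P'$. Put $a_0=\min_{P'}a$ and $F=\{z\in P':a(z)=a_0\}$. We first show that
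\begin{equation}\label{face}
b(z)\ge-Ca_0(1+\|z\|),\qquad\forall z\in F.
\end{equation}
If $a_0=0$, then $p(z+yv)$ is affine in $y$ for $z\in F$, and so $b(z)\ge0$. Let $a_0>0$, and let $b_2$ be the homogeneous quadratic part of $b$. Suppose that $b_2(w)<0$ for some $w\in F_\infty$. Take $z_0\in F$ and $\epsilon>0$ with $a_0\epsilon+b_2(w)<0$. For large $t$ the point $z_0+tw+\epsilon t^2v$ lies in $P$, while
$$p(z_0+tw+\epsilon t^2v)=\epsilon(a_0\epsilon+b_2(w))t^4+O(t^3)\to-\infty.$$
This is impossible, so $b_2\ge0$ on $F_\infty$. As $F$ is the sum of a polytope and $F_\infty$, we get $b(z)\ge-C(1+\|z\|)$ on $F$. This proves (\ref{face}).

Let $z\in P'$, and let $z'$ be its nearest point in $F$. Then $\|z'\|\le C(1+\|z\|)$, and $\|z-z'\|\le C(a(z)-a_0)$ by Lemma \ref{hoff}. Since $\deg b\le2$, (\ref{face}) yields
$$b(z)\ge b(z')-C(1+\|z\|)\|z-z'\|\ge-Ca(z)(1+\|z\|).$$
Consequently $\partial_vp(z+yv)\ge a(z)\bigl(2y-C(1+\|z\|)\bigr)$, which is nonnegative on $U_\Lambda$ for large $\Lambda$.
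\qed

Moving a sequence backwards along an asymptotic direction is a classical device in existence proofs (see \cite{AT,BT}, and \cite{ABS,Kl} for cubic objectives). In the next theorem we use a one-parameter family of such moves, which determines $p$ on the whole limit flat.

\begin{theorem}\label{const}
Let $p$ be admissible on $S$, and let $\{x_k\}\subseteq S$ have limit flat $A$. If $\liminf_kp(x_k)<+\infty$, then $p$ is constant on $A$, and its value there is at most $\liminf_kp(x_k)$.
\end{theorem}
{\it Proof}
Passing to a subsequence, we may assume that $p(x_k)$ converges to its lower limit and that all $x_k$ lie in one polyhedron $P$ with $p\in\Adm(P)$.

First let $p$ be basic on $P$. It is enough to prove the following: if a sequence $\{x_k\}\subseteq P$ has limit flat $A$ and $p(x_k)\le\gamma$ for large $k$, then $p$ equals a constant not exceeding $\gamma$ on $A$. We use induction on $\dim A$. The case $\dim A=0$ follows from continuity.

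Let $\dim A\ge1$. We may assume that $x_k/\|x_k\|\to v$, where $v$ is parallel to $A$. Write $x_k=z_k+y_kv$ as in (\ref{split}), so that $y_k/(1+\|z_k\|)\to+\infty$. We may also assume that all $z_k$ lie in one closed orthant of $\R^n$. Then there is an affine function $\lambda$ with $\lambda(z_k)=1+\|z_k\|_1$ for all $k$, where $\|\cdot\|_1$ is the $\ell_1$-norm. Define affine maps
$$T_t(z+yv)=z+t\lambda(z)v,\qquad t\in\R.$$
By Proposition \ref{mono}, there is $\Lambda>0$ with $U_\Lambda\subseteq P$ and $\partial_vp\ge0$ on $U_\Lambda$. Fix $t\ge\Lambda$. For large $k$,
$$\Lambda(1+\|z_k\|)\le t\lambda(z_k)\le y_k,$$
so $T_tx_k\in P$ and $p(T_tx_k)\le p(x_k)\le\gamma$. The sequence $\{T_tx_k\}$ has limit flat $T_t(A)$. Its dimension is $\dim A-1$, since the linear part of $T_t$ has kernel $\R v$. By induction, $p$ equals a constant $\phi(t)\le\gamma$ on $T_t(A)$. By Proposition \ref{flat}(ii), $\phi(t)\ge\inf_Pp$.

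For each $x\in A$, the polynomial $t\mapsto p(T_tx)$ agrees with the bounded function $\phi$ on $[\Lambda,+\infty)$. It is therefore constant, that is,
$$p(T_tx)=\phi(\Lambda),\qquad\forall x\in A,\ \forall t\in\R.$$
If $x=z+yv\in A$ and $\lambda(z)\ne0$, then $T_tx=x$ for $t=y/\lambda(z)$, and so $p(x)=\phi(\Lambda)$. The affine function $z+yv\mapsto\lambda(z)$ does not vanish identically on $A$, because $\lambda(z_k)\ge1$. Such points $x$ are thus dense in $A$, and the induction is complete.

It remains to show that the asserted property, for sequences in $P$, passes from $p_1,p_2\in\Adm(P)$ to their sum and, if both are nonnegative on $P$, to their product. If $p=p_1+p_2$, then both sequences $p_j(x_k)$ are bounded. We pass to a subsequence along which both converge and add the two conclusions. If $p=p_1p_2$, we may assume that $p_j(x_k)\to\gamma_j\in[0,+\infty]$. Whenever $\gamma_j$ is finite, $p_j$ equals a constant in $[0,\gamma_j]$ on $A$, since $A$ meets $P$. If some $\gamma_j=0$, then $p=0$ on $A$. Otherwise both $\gamma_j$ are finite, and $p$ equals a constant not exceeding $\gamma_1\gamma_2$ on $A$.
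\qed

\section{Existence Results for $\PVOP(K,f)$ without Regularity}

We now apply Theorem \ref{const}, first to arbitrary closed sets and then to polyhedra.

\subsection{The case of a closed constraint set}

The following Frank-Wolfe type theorem is our main result.

\begin{theorem}\label{main}
Let $K$ be a nonempty closed set and $S$ a sublevel set. Assume that:
\begin{itemize}
\item[(H1)] each $f_i$ is admissible on $S$;
\item[(H2)] $f$ is not constant on any asymptote $A$ of $K$ with $\dist(A,S)=0$.
\end{itemize}
Then $\PVOP(K,f)$ is fully solvable on $S$. In particular, $SOL^s(K,f)\ne\emptyset$.
\end{theorem}
{\it Proof}
By (H1), $f$ is bounded from below on $S$. Let $x_k\in S$ and $f(x_k)\to u$. By Proposition \ref{flat}, we may assume that $\{x_k\}$ has a limit flat $A$, and then $\dist(A,S)=0$. By Theorem \ref{const}, $f$ is constant on $A$ with value at most $u$. By (H2), $A$ is not an asymptote of $K$, so it contains a point $x\in K$. Thus $f(x)\le u$, and Lemma \ref{scal} applies.
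\qed

\begin{remark}\label{compare}
If $S$ is bounded, then (H1) holds by Remark \ref{admrem}, and (H2) holds because a flat at distance zero from a compact set meets it. This special case covers the following results, in all degrees.
\begin{itemize}
\item[(i)] Theorem 5.1 and Corollary 5.1 of \cite{LHF}. The proof given there shows that $K_{\bar x}$ is bounded.
\item[(ii)] Existence under the relative regularity condition $SOL^s(D_\infty,f^\infty)=\{0\}$ of \cite{Liu}, where $(K_{\bar x})_\infty\subseteq D_\infty\subseteq K_\infty$. Each $v\in(K_{\bar x})_\infty$ satisfies $f^\infty(v)\le0$, so this condition forces $v=0$.
\item[(iii)] Existence for a convenient nondegenerate map with a bounded section. In this case $\max_if_i$ is bounded from below on $K$, and hence coercive by \cite[Theorem 4.1]{JLP}.
\end{itemize}
For $s=1$ and polyhedral $K$, Theorem \ref{main} gives back attainment for cubic polynomials \cite{ABS} and for weakly convex polynomials (a case of \cite[Lemma 4.2]{LLP}).
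\end{remark}

None of the results in Remark \ref{compare} applies to the next example.

\begin{example}\label{exK}
Let
$$K=\{x\in\R^3_+:\ x_3\ge e^{x_1+x_2}(2+\sin x_1)\}.$$
This set is neither convex nor semi-algebraic, and $K_\infty=\R_+(0,0,1)$. An asymptote of $K$ would be parallel to $(0,0,1)$ and would meet the polyhedron $\R^3_+$, so it would meet $K$. Hence $K$ has no asymptote. By Theorem \ref{main}, $\PVOP(K,f)$ is fully solvable on $K$ whenever each $f_i$ is a cubic or weakly convex polynomial bounded from below on $\R^3_+$. For instance, take
$$f_1=x_3(x_1-x_2)^2+(x_1+x_2)^2,\qquad f_2=x_3(x_1-x_2)^2+(x_1+x_2-2)^2.$$
Then $SOL^s(K_\infty,f^\infty)=K_\infty$, so the problem is not weakly regular. Moreover, every sublevel set is unbounded, as one sees by replacing $x_1$ and $x_2$ by their mean and letting $x_3\to+\infty$.
\end{example}

Asymptotes describe exactly the closed sets on which admissible problems can fail to be solvable. For convex sets and scalar quasiconvex quadratic objectives, the corresponding statement is due to \cite{MNS}.

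\begin{corollary}\label{iff}
For a nonempty closed set $K$ and $s\ge1$, the following are equivalent:
\begin{itemize}
\item[(i)] $K$ has no asymptote.
\item[(ii)] $\PVOP(K,f)$ is fully solvable on $K$ whenever $f_1,\dots,f_s$ are admissible on $K$.
\item[(iii)] $SOL^w(K,f)\ne\emptyset$ whenever $f_1,\dots,f_s$ are nonnegative convex quadratic functions.
\end{itemize}
\end{corollary}
{\it Proof}
Theorem \ref{main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. If $A$ is an asymptote of $K$, then $f_1=\dots=f_s=\dist^2(\cdot,A)$ violates (iii).
\qed

The next result concerns compactness of the solution set.

\begin{corollary}\label{compact}
Assume that each $f_i$ is admissible on $K$ and is not constant on any line with direction in $K_\infty\setminus\{0\}$. Then $SOL^s(K,f)\neq\emptyset$, and the set $SOL^w(K,f)$ is compact.
\end{corollary}
{\it Proof}
Fix $\bar x\in K$ and put $S_i=\{x\in K:f_i(x)\le f_i(\bar x)\}$. If $S_i$ were unbounded, it would contain a sequence whose limit flat is parallel to some $v\in K_\infty\setminus\{0\}$. By Theorem \ref{const}, $f_i$ would be constant on this flat, contrary to the assumption. So every $S_i$ is compact, and Theorem \ref{main} applies to $K_{\bar x}$. Finally, $SOL^w(K,f)$ is a closed subset of $\bigcup_iS_i$.
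\qed

\begin{remark}
The hypotheses of \cite[Theorem 5.5 and Corollary 5.3]{LHF} amount to $\deg f_i\ge1$ and $f_i^\infty>0$ on $K_\infty\setminus\{0\}$ for all $i$. By Remark \ref{admrem}, these results on strongly regular problems are contained in Corollary \ref{compact}.
\end{remark}

The following examples show that three natural enlargements of Definition \ref{adm} are impossible, even for $s=1$.

\begin{example}\label{sharp}
The well-known polynomials $p=(x_1x_2-1)^2+x_1^{2m}$ are positive on $K=\R^2$ and have infimum $0$. The case $m=1$ shows that degree $4$ cannot be allowed in (a).

Let $m\ge2$. The Hessian of $p$ has off-diagonal entry $4x_1x_2-2$ and diagonal entries $h=2x_2^2+2m(2m-1)x_1^{2m-2}$ and $2x_1^2$. Since $h\ge\max\{x_2^2,x_1^{2m-2}\}$, we have $x_1^2x_2^2\le h|x_2|^{2/(m-1)}$. Completing the square shows that the least eigenvalue is at least $-2-16|x_2|^{2/(m-1)}$. Thus the constant lower bound on the Hessian in (b) cannot be relaxed to $-C(1+\|x\|)^\epsilon$ for any $\epsilon>0$.
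\end{example}

\begin{example}
This is a variant of an example in \cite{LLP}. The set $K=\{x\in\R^2:x_2\ge x_1^2+e^{-x_1^2}\}$ has no asymptote, by the argument of Example \ref{exK}. The quadratic function $x_2-x_1^2$ is positive on $K$ and has infimum $0$. So boundedness from below on the covering polyhedra cannot be replaced by boundedness from below on $K$.
\end{example}

If $K$ is defined by convex polynomials, then convex objectives need not be admissible. The case in which all objectives are convex is the setting of \cite{LSJ}.

\begin{theorem}\label{mixed}
Let $K$ be defined by finitely many convex polynomial inequalities, and let $f$ be bounded from below on a sublevel set $S$. If each $f_i$ is convex or admissible on $S$, then $\PVOP(K,f)$ is fully solvable on $S$.
\end{theorem}
{\it Proof}
Let $I$ index the convex objectives. Let $x_k\in S$ and $f(x_k)\to u$. We may assume that $\{x_k\}$ has a limit flat $A$. By Theorem \ref{const}, $f_i\le u_i$ on $A$ for $i\notin I$. The points $(x_k,\|f(x_k)-u\|)$ show that the convex polynomial $\dist^2(x,A)+\tau^2$ has infimum $0$ on
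$$\{(x,\tau):\ x\in K,\ f_i(x)\le u_i+\tau\ \text{for all } i\in I\}.$$
By Lemma \ref{bk}, the infimum is attained. This gives $x\in A\cap K$ with $f(x)\le u$, and Lemma \ref{scal} applies.
\qed

\subsection{The case of a polyhedral constraint set}

We now ask when a bounded section alone guarantees solvability. One more closedness result is needed. Its case $L=0$ is the main theorem of Lee, Li and Pham \cite{LLP}, which settled a conjecture in \cite{BK}. The reduction to an epigraph and the use of Hoffman's bound below also occur in their proof. The map $L$ is what allows us to keep track of further objectives.

\begin{proposition}\label{param}
Let $\Omega=\{x\in P:g(x)\le0\}$, where $P\subseteq\R^n$ is a polyhedron and $g$ is a convex polynomial. Let $q$ be a polynomial of degree at most $2$ which is bounded from below on $\Omega$, let $L$ be an affine map, and let $\gamma\in\R$. If
\begin{equation}\label{appr}
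x_k\in\Omega,\qquad Lx_k\to u,\qquad \limsup_kq(x_k)\le\gamma,
\end{equation}
then there is $x\in\Omega$ with $Lx=u$ and $q(x)\le\gamma$.
\end{proposition}
{\it Proof}
We use induction on $n$, the case $n=0$ being trivial. We may take $L$ linear. We are done if some sequence satisfying (\ref{appr}) has a bounded subsequence. By induction, we are also done if such a sequence has infinitely many terms in one hyperplane. Let $q_2$ be the homogeneous quadratic part of $q$.

\emph{Step 1.} Suppose that some $d\ne0$ satisfies
\begin{equation}\label{dir}
Ld=0,\qquad \partial_dg\equiv0,\qquad q_2(d)\le0.
\end{equation}
The set $(x_k+\R d)\cap P$ lies in $\Omega$, and $q$ is concave and bounded from below on it. If it is not a whole line, then $q$ is minimized over it at an endpoint, which lies on one of the finitely many hyperplanes defining $P$. If it is a whole line, then $q$ is constant on it, and it meets $d^\perp$. Replacing $x_k$ by the point so obtained preserves (\ref{appr}) and puts infinitely many terms in one hyperplane. Hence we may assume that (\ref{dir}) has no nonzero solution.

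\emph{Step 2.} We may assume that $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to v\in P_\infty$. Then $Lv=0$ and $q_2(v)=0$. By Lemma \ref{conv}(iii) and Step 1, $\partial_vg$ is a negative constant, which we scale to $-1$. In the coordinates (\ref{split}),
$$g(z+yv)=G(z)-y,\qquad q(z+yv)=b(z)y+c(z),$$
where $G$ is convex, $b$ is affine and $\deg c\le2$. Let $M$ be the maximum of $G$ and the functions $m_j$. Then $\Omega=\{z+yv:z\in P',\ y\ge M(z)\}$. Hence $b\ge0$ on $P'$, and the continuous function $H=bM+c$ is bounded from below on $P'$. By (\ref{appr}), the closed sets
$$Z_k=\{z\in P':\ \|Lz-u\|\le1/k,\ H(z)\le\gamma+1/k\}$$
are nonempty. Let $z_k$ be a point of least norm in $Z_k$. If $\{z_k\}$ has a cluster point $z$, then $x=z+M(z)v$ is the required point. So assume that $r_k=\|z_k\|\to+\infty$ and $z_k/r_k\to w\in P'_\infty$. Then $Lw=0$.

We claim that $\partial_w^2G\not\equiv0$. Otherwise $\partial_wG$ is a constant $\sigma$, by Lemma \ref{conv}(ii). Put $d=w+\sigma v$ and $y_k=G(0)+\langle\nabla G(0),z_k\rangle\le M(z_k)$. Then $(z_k+y_kv)/r_k\to d$ and $q(z_k+y_kv)\le H(z_k)\le\gamma+1$. Thus $d$ solves (\ref{dir}), a contradiction.

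By the claim and Lemma \ref{conv}(i), $G(z)/\|z\|^2$ has a positive lower limit along every sequence with $\|z\|\to+\infty$ and $z/\|z\|\to w$. In particular, $M=G$ eventually along every such sequence. It follows that
\begin{equation}\label{growth}
\liminf_kG(z_k)/r_k^2>0,\qquad b(z_k)G(z_k)=O(r_k^2).
\end{equation}
So $b(z_k)$ is bounded, and $\partial_wb=0$. Put $b_0=\min_{P'}b$ and $F=\{z\in P':b(z)=b_0\}$.

\emph{Step 3.} Let $b_0=0$. Then $c=H$ on $F$, so $c$ is bounded from below on $F$. By Lemma \ref{hoff}, there is $z_k'\in F$ with $\|z_k-z_k'\|\le Cb(z_k)$. For large $k$,
$$\gamma+1/k\ge H(z_k)\ge c(z_k')+b(z_k)\bigl(G(z_k)-Cr_k\bigr).$$
The last factor tends to $+\infty$ by (\ref{growth}). Hence $b(z_k)\to0$, $Lz_k'\to u$ and $\limsup_kc(z_k')\le\gamma$. Apply the induction hypothesis in $v^\perp$ to the polyhedron $F$, the zero constraint function and the objective $c$. It gives $z\in F$ with $Lz=u$ and $c(z)\le\gamma$. Then $x=z+M(z)v$ is the required point.

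\emph{Step 4.} Let $b_0>0$. We derive a contradiction. By (\ref{growth}), $G(z_k)=O(r_k^2)$. By Lemma \ref{conv}(i) and the claim, $\partial_wG$ is affine and $\partial_w^2G$ is a positive constant. So $\partial_wG\to+\infty$ uniformly on the segments $I_k=[z_k-w,z_k]$. For large $k$ these segments lie in $P'$, because each inequality of $P'$ either is invariant along $w$ or has slack tending to $+\infty$ at $z_k$. We have
$$\partial_w(bG+c)=(b-b_0)\partial_wG+\eta,\qquad \eta:=b_0\partial_wG+\partial_wc,$$
and $\eta$ is affine. For $z\in F$ and large $t$, the function $t\mapsto H(z+tw)$ is bounded from below and has derivative $\eta(z)+t\partial_w\eta$. Hence either $\partial_w\eta>0$, or $\partial_w\eta=0$ and $\eta\ge0$ on $F$. In the first case, $\eta>0$ on $I_k$ for large $k$. In the second case, $\eta\ge-C(b-b_0)$ on $P'$ by Lemma \ref{hoff}.

In both cases, $\partial_w(bG+c)\ge0$ on $I_k$ for large $k$. Since $M=G$ at both ends of $I_k$, we get $H(z_k-w)\le H(z_k)$, and so $z_k-w\in Z_k$. But $\|z_k-w\|<\|z_k\|$ for large $k$, contrary to the choice of $z_k$.
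\qed

The negative results rest on the next example.

\begin{example}\label{bad}
Suppose that $p$ and $h$ are polynomials and $K$ is a polyhedron such that $p(K)$ is $\R$ or $\R_+$ and, for each $t\in p(K)$,
\begin{equation}\label{mech}
\inf\{h(x):x\in K,\ p(x)=t\}=\begin{cases}0,\ \text{not attained},&t\ge1,\\ -\infty,&t<1.\end{cases}
\end{equation}
Put $f=(h+p,-p)$. If $\bar x\in K$ and $p(\bar x)=1$, then $p\ge1$, $h>0$ and $h+p\le f_1(\bar x)$ on $K_{\bar x}$. So $f(K)$ has a bounded section. On the other hand, given $x\in K$ and a small $\epsilon>0$, (\ref{mech}) provides $x'\in K$ with $p(x')=p(x)+\epsilon$ and $h(x')<h(x)-\epsilon$. Hence $SOL^w(K,f)=\emptyset$. There are two instances of interest.

(i) \emph{Two quadratic objectives.} Take $K=[0,1]\times\R_+^2$ and
$$p=x_1x_2,\qquad h=x_1+x_3(x_2-1).$$
If $p=t\ge1$, then $x_1>0$ and $x_2\ge1$, so $h>0$. Also, $h(\delta,t/\delta,0)=\delta$ for $0<\delta\le1$. If $0\le t<1$, then $h(1,t,x_3)\to-\infty$ as $x_3\to+\infty$.

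(ii) \emph{A cubic and a convex quadratic objective.} Take $K=\R^3\times\R_+$, $p=x_3-x_1^2$ and
$$h=x_3x_2^2-2x_1x_2+1+x_4(x_3-1)=(x_1x_2-1)^2+px_2^2+x_4(x_3-1).$$
If $p=t\ge1$, then $x_3\ge1$, so $h>0$. Also, $h(1/\delta,\delta,t+1/\delta^2,0)=t\delta^2$. If $t<1$, then $h(0,0,t,x_4)\to-\infty$ as $x_4\to+\infty$.
\end{example}

A \emph{pattern} consists of integers $\alpha,\beta\ge0$ with $\alpha+\beta\le s$, and degree bounds $d_1,\dots,d_{\alpha+\beta}\ge2$. We say that $f$ has this pattern if $\deg f_i\le d_i$ for $i\le\alpha+\beta$, $f_i$ is convex for $\alpha<i\le\alpha+\beta$, and $f_i$ is affine for $i>\alpha+\beta$. Thus only the first $\alpha$ objectives may be non-convex.

\begin{theorem}\label{class}
Fix $s\ge1$ and a pattern. Let $(K,f)$ range over all pairs, in any number of variables, such that $K$ is a polyhedron and $f$ has this pattern. The following are equivalent:
\begin{itemize}
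\item[(i)] $\PVOP(K,f)$ is always fully solvable on each sublevel set on which $f$ is bounded from below.
\item[(ii)] $SOL^s(K,f)\ne\emptyset$ whenever $f(K)$ has a bounded section.
\item[(iii)] $SOL^w(K,f)\ne\emptyset$ whenever $f(K)$ has a bounded section.
\item[(iv)] Either $\alpha=0$; or $\alpha=1$, $\beta=0$ and $d_1\le3$; or $\alpha=\beta=1$ and $d_1=2$.
\end{itemize}
\end{theorem}
{\it Proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate.

(iv)$\Rightarrow$(i). Let $f$ be bounded from below on $S=\{x\in K:f(x)\le\omega\}$. If $\alpha=0$, apply Theorem \ref{mixed}. Let $\alpha=1$ and put
$$D=\{x\in K:f_i(x)\le\omega_i\ \text{for all } i\ge2\}.$$
Then $f_1$ is bounded from below on $D$, because $f_1>\omega_1$ on $D\setminus S$. If $\beta=0$ and $d_1\le3$, then $D$ is a polyhedron containing $S$ on which $f_1$ is basic, and Theorem \ref{mixed} applies again.

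Now let $\beta=1$ and $d_1=2$. Let $x_k\in S$ and $f(x_k)\to u$. Apply Proposition \ref{param} to the sequence $(x_k,f_2(x_k))$ in
$$\Omega=\{(x,\tau):\ x\in K,\ f_2(x)\le\tau\le\omega_2,\ f_i(x)\le\omega_i\ \text{for all } i\ge3\},$$
with $q=f_1$ and $L(x,\tau)=(\tau,f_3(x),\dots,f_s(x))$. We obtain $x\in K$ with $f(x)\le u$, and Lemma \ref{scal} gives (i).

(iii)$\Rightarrow$(iv). Call $(K,f)$ \emph{bad} if $K$ is a polyhedron, $f(K)$ has a bounded section and $SOL^w(K,f)=\emptyset$. If $(K,f)$ is bad and has $m$ objectives, then the problem on $K\times\R$ with objective map
\begin{equation}\label{lift}
(x,\sigma)\mapsto(f_1(x)+\sigma,\dots,f_m(x)+\sigma,-\sigma)
\end{equation}
is also bad. Indeed, let $f$ be bounded on $K_{\bar x}$. On the sublevel set through $(\bar x,0)$ we have $x\in K_{\bar x}$ and $0\le\sigma\le f_1(\bar x)-f_1(x)$, so (\ref{lift}) is bounded there. If $x'$ improves on $x$ in every objective, then $(x',\sigma+\epsilon)$ improves on $(x,\sigma)$ in every objective for small $\epsilon>0$.

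The construction (\ref{lift}) adds an affine objective and preserves the degree bounds and the convexity of the others. An affine objective is allowed in every position of a pattern. If (iv) fails, then $\alpha\ge2$, or else $\alpha=1$ and one of the following holds: $d_1\ge4$; $d_1=3$ and $\beta\ge1$; $d_1=2$ and $\beta\ge2$. It therefore suffices to find bad problems whose objectives are, respectively,
\begin{itemize}
\item[(1)] two quadratic functions;
\item[(2)] one quartic function;
\item[(3)] one cubic and one convex quadratic function;
\item[(4)] one quadratic and two convex quadratic functions.
\end{itemize}
Example \ref{bad} gives (1) and (3), and Example \ref{sharp} gives (2). For (4), apply (\ref{lift}) to Example \ref{bad}(i) and substitute $\sigma=\rho\|x\|^2-\tau$. This change of variables is a bijection of $K\times\R$, so the problem remains bad. All three objectives are then quadratic, and the first two are convex for large $\rho$.
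\qed

\section{Conclusion}

An admissible polynomial that stays bounded along a sequence is constant on the limit flat of that sequence. This fact leads to a Frank-Wolfe type theorem for $\PVOP(K,f)$ on arbitrary closed sets, which contains the existence theorem of \cite{LHF} and covers non-regular problems with no bounded sublevel set. The closed sets on which all admissible problems are solvable are exactly those without asymptotes. On polyhedra, a bounded section characterizes solvability in exactly three situations, with any number of affine objectives allowed in each: convex objectives, one objective of degree at most three, or one quadratic objective together with one convex objective.

\end{document}
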